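# Permutation Tests Without Asymptotic Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studentized permutation tests for equality of two parameters are exact when the populations coincide and asymptotically valid when they differ, provided the estimators are asymptotically linear. This paper removes that proviso. We find the limit of the permutation distribution for estimators that are asymptotically an arbitrary measurable function of countably many Gaussian averages. For overlapping populations, the limit is nonrandom only in the linear case. We therefore replace studentization by a recalibration on disjoint blocks. For every estimator and every data set, the permutation distribution of the new statistic is within an explicit distance of the standard normal. The test is exact under equal distributions, satisfies a finite-sample size bound otherwise, and needs no variance estimator. In the linear case it is asymptotically equivalent to the studentized test. For isotonic regression it is uniformly valid and has power at the cube-root rate, whereas the prepivoted permutation test over-rejects. It also applies to support endpoints estimated at an unknown rate.

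## 1 Introduction

A two-sample permutation test has exact size whenever the two populations have the same distribution. The hypothesis of interest is often weaker: that one parameter, such as the value of a regression function at a point, is the same in both. Bertanha and Chung (2023), BC below, showed that a studentized permutation test is asymptotically valid for this hypothesis at parametric and slower rates. Their theorem needs a consistent variance estimator, and an estimator that is asymptotically linear at every mixture of the two populations. Many standard nonparametric estimators are not asymptotically linear. Isotonic regression has a non-normal limit at rate $n^{1/3}$, and a sample minimum is decided by a few observations.

This paper extends the theory to such estimators. There are three main results.

First, Theorem 2.1 gives the joint limit of the estimated difference and its permutation distribution when the estimator is asymptotically any measurable function of countably many Gaussian averages. The rate is arbitrary, the populations may change with the sample size, and the null is not imposed. Theorem 2.1 of BC is the case of one average and a linear function.

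Second, Theorem 2.2 is a converse. For overlapping populations, the limiting permutation distribution is nonrandom if and only if the two estimators are asymptotically linear at the pooled distribution, with a common influence function. Within our class, linearity is thus necessary for the conclusion of BC.

Third, Theorem 2.3 gives a replacement for studentization. We compute the ordinary permutation rank on the full sample and on $q$ disjoint blocks, and use the block ranks to correct the full-sample rank. The permutation distribution of the resulting statistic is within $\sqrt{\log q/(2q)}+2/q$ of the standard normal, with no assumption on the data or the estimator. Its sampling distribution is asymptotically standard normal exactly when the uncorrected rank has asymptotically the same law at the two sample sizes. Under the assumptions of BC, the test has the asymptotic size and local power of theirs, without a variance estimator.

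We work out two applications outside the linear theory: monotone regression at a point, and endpoints of the support. In the first, we also prove that prepivoting, the general form of studentization, fails to control size.

*Related Literature*

Romano (1990) studied the failure of permutation tests under unequal distributions. Studentization was developed by Janssen (1997), Chung and Romano (2013) and BC, and prepivoting by Chung and Romano (2016) and Fogarty (2021). Ritzwoller, Romano and Shaikh (2024) survey the area, and Kim and Kim (2026) study power under general permutation schemes. The general two-sample validity theorems in this work assume asymptotically linear estimators and, following Hoeffding (1952), obtain a nonrandom limit. Random limits of resampling distributions appear in Janssen and Pauls (2003) and Cavaliere and Georgiev (2020). Sen, Banerjee and Woodroofe (2010) analyze the failure of the bootstrap at the cube-root rate.

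Theorem 2.2 is a permutation counterpart of Beran's (1997) characterization of bootstrap consistency. Its proof uses exponential tilting, as in Laha (1956), and the entire-function method of Cramér (1936). Our statistic combines Beran's (1988) prepivoting, the subsampling of Politis and Romano (1994), and Fogarty's idea of permuting a $p$-value. Resampling has been used to correct $p$-values by Cavaliere et al. (2024) and Guo and Shah (2023). The observation we add is that, under a random permutation, the ranks of disjoint blocks are exactly independent and uniform.

Section 2 contains the general theory, Section 3 the applications, and Section 4 confidence sets. All proofs are in the supplement that follows the references.

## 2 Theory

For $k=1,2$, we observe $n_k$ iid draws $Z_{k,1},\dots,Z_{k,n_k}$ from $P_k$. The samples are independent and are stacked as $Z=(Z_1,\dots,Z_n)$, with $n=n_1+n_2$ and sample 1 first. The null hypothesis is $\theta(P_1)=\theta(P_2)$ for a real parameter $\theta$. Given measurable estimators $\hat\theta_k=\theta_{n_k,n}(Z_{k,1},\dots,Z_{k,n_k})$ and constants $r_n>0$, let
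$$T_n=r_n(\hat\theta_1-\hat\theta_2).$$
In asymptotic statements, $n_k/n\to\lambda_k\in(0,1)$, and $P_1,P_2$ may depend on $n$ unless we say otherwise. The pooled distribution is $\bar P_n=(n_1P_1+n_2P_2)/n$.

Let $S=S(Z,\zeta)\in[-\infty,\infty]$ be a statistic that may use auxiliary randomness $\zeta$, independent of the data. Its *permutation distribution* is
$$\hat R_S(t)=\mathbb P\{S(Z^\pi,\zeta')\le t\mid Z\},$$
where $Z^\pi=(Z_{\pi(1)},\dots,Z_{\pi(n)})$, $\pi$ is an independent uniform permutation, and $\zeta'$ is a fresh copy of $\zeta$. Its *permutation rank* is
$$U[S]=\hat R_S(S-)+\zeta''\{\hat R_S(S)-\hat R_S(S-)\},$$
where $\zeta''$ is an independent uniform variable. The two-sided permutation test at level $\alpha$ is $\phi[S]=\mathbb I\{U[S]\notin[\alpha/2,1-\alpha/2]\}$. The following property is classical.

**Lemma 2.1.** *For every fixed data vector $z$ and uniform $\pi$, the rank $U[S]$ computed from $z^\pi$ is uniform on $[0,1]$. Hence $\mathbb E\phi[S]=\alpha$ whenever $P_1=P_2$.*

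We now describe the estimators for which we can find the limit of $\hat R_{T_n}$.

**Definition 2.1.** A *score array* for $P=P_n$ is a sequence of functions $\psi_n=(\psi_{n,1},\psi_{n,2},\dots)$ such that, for all $j,l$ and $\varepsilon>0$,
$$\mathbb E_P\psi_{n,j}=0,\qquad \mathbb E_P\psi_{n,j}\psi_{n,l}\to\Sigma_{jl}\in\mathbb R,\qquad \mathbb E_P\psi_{n,j}^2\mathbb I\{|\psi_{n,j}|>\varepsilon\sqrt n\}\to0 .$$
Let $V_1,\dots,V_m$ be iid from $P$, where $m/n$ has a positive limit. Then $W_n=m^{-1/2}\sum_i\psi_n(V_i)$ converges in distribution in $\mathbb R^\infty$ to $W\sim N(0,\Sigma)$. A statistic $F_n(V_1,\dots,V_m)$ has the *Gaussian representation* $(\psi_n,g)$ if $g:\mathbb R^\infty\to\mathbb R$ is Borel and
$$(F_n,W_n)\overset d\to(g(W),W).$$

The function $g$ need not be linear or continuous. For example, the coordinates of $W$ may be the values of a limiting criterion process at rational points, and $g$ its maximizer.

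**Assumption 2.1.** There are constants $\bar\theta_n$ and score arrays $\psi^1_n,\psi^2_n,\bar\psi_n$ for $P_1,P_2,\bar P_n$ such that, for $k=1,2$:

1. under iid sampling from $P_k$, $r_n\{\theta_{n_k,n}-\theta(P_k)\}$ has a Gaussian representation $(\psi^k_n,f_k)$;
2. under iid sampling from $\bar P_n$, $r_n(\theta_{n_k,n}-\bar\theta_n)$ has a Gaussian representation $(\bar\psi_n,g_k)$;
3. under $P_k$, the covariances among the coordinates of $(\psi^k_n,\bar\psi_n)$ converge.

Part 3 always holds along a subsequence, because $P_k\le(n/n_k)\bar P_n$. Let $(A_1,A_2,G)$ be the joint Gaussian limit of
$$A_{k,n}=n_k^{-1/2}\sum_{i=1}^{n_k}\psi^k_n(Z_{k,i}),\qquad G_n=n^{-1/2}\sum_{i=1}^n\bar\psi_n(Z_i).$$
Let $\Sigma$ be the limiting covariance of $\bar\psi_n$ under $\bar P_n$, and let $B\sim N(0,\Sigma)$ be independent of $(A_1,A_2,G)$. Define
$$T=f_1(A_1)-f_2(A_2),\qquad T^\circ=g_1\big(\sqrt{\lambda_1}G+\sqrt{\lambda_2}B\big)-g_2\big(\sqrt{\lambda_2}G-\sqrt{\lambda_1}B\big),$$
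and $R(t)=\mathbb P(T^\circ\le t\mid G)$. Distribution functions carry the Lévy metric.

**Theorem 2.1.** *Under Assumption 2.1,*
$$\big(T_n-r_n\{\theta(P_1)-\theta(P_2)\},\ \hat R_{T_n}\big)\overset d\to(T,R).$$

**Example 2.1 (Linear estimators).** BC fix the populations and take $r_n=\sqrt{nh_n}\to\infty$. Their Assumptions 2.1–2.2 include the following. Whenever $m/n\to\lambda_1$ or $\lambda_2$,
$$\sqrt{mh_n}\,\{\theta_{m,n}-\theta(P)\}=m^{-1/2}\sum_i\psi_n(V_i,P)+o_p(1).$$
Here $\psi_n$ has mean zero, variance tending to $\xi^2(P)$, and a standardized absolute moment of some order $2+\nu>2$ that is $o(n^{\nu/2})$. All of this holds uniformly over mixtures $P$ of $P_1$ and $P_2$. Also $\xi^2(\bar P_n)\to\bar\xi^2=\xi^2(\lambda_1P_1+\lambda_2P_2)$.

The moment condition implies the Lindeberg condition of Definition 2.1. So Assumption 2.1 holds along subsequences, with one score and $f_k(w)=g_k(w)=w_1/\sqrt{\lambda_k}$. The variable $G$ cancels from $T^\circ$, and every subsequence gives
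$$T\sim N(0,\sigma^2),\quad R=\Phi(\cdot/\tau),\qquad \sigma^2=\frac{\xi^2(P_1)}{\lambda_1}+\frac{\xi^2(P_2)}{\lambda_2},\quad \tau^2=\frac{\bar\xi^2}{\lambda_1\lambda_2}.$$
This is Theorem 2.1 of BC.

**Example 2.2 (Absolute mean).** Let $\hat\theta_k$ be the absolute value of the sample mean, $r_n=\sqrt n$ and $n_1=n_2$. Let both populations be fixed, with mean zero and variance one. Then $T^\circ=|G+B|-|G-B|$. The limit $R$ has the random support $[-2|G|,2|G|]$.

The cancellation of $G$ characterizes linearity. Call $\ell(W)$ *linear* if it belongs to the $L^2$-closed span of the coordinates of $W\sim N(0,\Sigma)$. Write $\mathrm{TV}\in[0,1]$ for total variation distance.

**Theorem 2.2.** *Suppose Assumption 2.1 holds and $\limsup_n\mathrm{TV}(P_1,P_2)<1$. Then $R$ is nonrandom if and only if there are constants $c_1,c_2$ and a linear $\ell$ such that*
$$g_k(W)=c_k+\ell(W)/\sqrt{\lambda_k}\quad\text{a.s.},\qquad k=1,2. \tag{2.1}$$
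*In that case $R$ is normal, with mean $c_1-c_2$ and variance $\mathbb E\ell(W)^2/(\lambda_1\lambda_2)$.*

Approximating $\ell$ by finite linear combinations shows what (2.1) means. Up to constant biases, both estimators are asymptotically linear at $\bar P_n$, with the same influence function.

Outside the linear case, then, the permutation distribution stays random in the limit. Rescaling $T_n$ by a consistent estimate of a constant cannot remove this randomness. We correct the permutation rank instead.

Choose an integer $q$ with $2\le q\le\min(n_1,n_2)$, and a threshold $L\in(0,\infty]$. Put
$$b_k=\lfloor n_k/q\rfloor,\qquad b=b_1+b_2,\qquad \varepsilon_q=\sqrt{\frac{\log q}{2q}},\qquad \eta_q=\varepsilon_q+\frac2q .$$

1. Compute $U_n=U[T_n]$.
2. For $j=1,\dots,q$, form block $j$ from the $j$-th run of $b_1$ observations in sample 1 and the $j$-th run of $b_2$ observations in sample 2. Compute its rank $U_{b,j}=U[T_b]$, permuting within the block only. All tie-breakers are independent.
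3. Let $\hat H$ be the empirical distribution function of $U_{b,1},\dots,U_{b,q}$, and set $\hat U_n=\hat H(U_n)$.
4. If both $|T_n|>L$ and $\sup_{u\in[0,1]}|\hat H(u)-u|>\varepsilon_q$, replace $\hat U_n$ by $\mathbb I\{T_n>0\}$.

The *recalibrated statistic* is $S_n^*=\Phi^{-1}(\hat U_n)$, and the proposed test is the permutation test $\phi^*_n=\phi[S_n^*]$. Step 4 serves only to secure power against distant alternatives, under which the block ranks are also extreme. With $L=\infty$, the test does not depend on $r_n$.

Let $H_n$ and $H_b$ be the distribution functions of $U_n$ and $U_{b,1}$ under $(P_1,P_2)$, and let
$$\Delta_n=\sup_u|H_n(u)-H_b(u)|.$$

**Theorem 2.3.** *The following hold for all estimators, populations and sample sizes.*

*(a) For every data set,*
$$\sup_t|\hat R_{S^*_n}(t)-\Phi(t)|\le\eta_q .$$

*(b) The sampling distribution satisfies*
$$\Big|\sup_t\big|\mathbb P(S_n^*\le t)-\Phi(t)\big|-\Delta_n\Big|\le\eta_q+\mathbb P(|T_n|>L).$$

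*(c) If $P_1=P_2$, then $\mathbb E\phi_n^*=\alpha$. In general,*
$$|\mathbb E\phi^*_n-\alpha|\le2\Delta_n+4\eta_q+2\,\mathbb P(|T_n|>L).$$

Part (a) replaces the convergence in probability in Theorem 2.2 of BC by a deterministic bound that needs no assumptions. Part (b) is two-sided. If $q\to\infty$ and $\mathbb P(|T_n|>L)\to0$, then $S_n^*\overset d\to N(0,1)$ if and only if $\Delta_n\to0$. In particular, it is enough that the uncorrected rank has *some* continuous limit law, however far from uniform. Theorem 2.1 identifies that limit.

**Assumption 2.2.** The populations are fixed and $r_n\to\infty$. Every sequence of sample sizes with $n\to\infty$ and $n_1/n\to\lambda_1$ has a subsequence along which Assumption 2.1 holds, and the law of $(T,R)$ is always the same. Moreover, $R$ is a.s. continuous and $R(T)$ has a continuous distribution function $H$.

From now on, $q\to\infty$, $q/n\to0$ and $L\to\infty$.

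**Corollary 2.1.** *Suppose Assumption 2.2 holds. Under the null hypothesis,*
$$S_n^*=\Phi^{-1}(H(U_n))+o_p(1)\overset d\to N(0,1),\qquad \mathbb E\phi_n^*\to\alpha .$$
*If the null is false and $L/r_n\to0$, then $\mathbb E\phi^*_n\to1$.*

**Corollary 2.2.** *In Example 2.1 with $\sigma,\tau>0$, Assumption 2.2 holds. Under the null, and under every sequence of alternatives contiguous to it,*
$$S^*_n=T_n/\sigma+o_p(1),\qquad \phi_n^*-\mathbb I\{|T_n|/\sigma>\Phi^{-1}(1-\alpha/2)\}\overset p\to0 .$$

Recalibration therefore reproduces studentization in the setting of BC, and their Assumption 2.3 on variance estimation is not needed.

**Remark 2.1.** The last sentence of Assumption 2.2 fails in Example 2.2, but it can be dropped at the price of a little noise. Fix any $\gamma>0$, and add independent $N(0,\gamma^2)$ variables to $T_n$ and to each $T_b$. This convolves $\hat R_{T_n}$ and $R$ with a normal law, so they become continuous and strictly increasing. The noise added to the observed statistic then makes $H_n$, $H_b$ and $H$ continuous. The proofs of Theorem 2.3 and Corollary 2.1 are otherwise unchanged.

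**Remark 2.2.** BC also allow random group labels with $n_1/n\overset p\to\lambda_1$. Theorem 2.3 holds conditionally on the labels. The corollaries hold along every deterministic sequence of sample sizes, so they extend to this case by passing to almost surely convergent subsequences.

**Remark 2.3.** For fixed populations, one could instead pretest $P_1=P_2$ at a vanishing level and switch to a large-sample test upon rejection. That presupposes a valid large-sample test, and it makes no correction at pairs that the pretest cannot separate. Theorem 2.3 needs no such test and gives a bound at every pair.

## 3 Applications

Neither estimator in this section is asymptotically linear. The first is covered by Theorem 2.1. For the second, we verify $\Delta_n\to0$ directly.

### 3.1 Monotone Controlled Means

Each observation is a pair $(X,Y)$ with $X\in[0,1]$, and $\theta(P)=\mathbb E_P[Y\mid X=x]$ for a fixed $x\in(0,1)$. BC estimate this parameter by kernel smoothing. When the regression function is increasing, isotonic least squares needs neither a bandwidth nor a bias correction. Let $\hat\theta_k$ be the isotonic fit in sample $k$ at the first design point to the right of $x$, or zero if there is none. Let $r_n=n^{1/3}$.

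Fix $C>1$. Let $\mathcal M$ be the class of distributions with $\mathbb E[|Y|^3\mid X]\le C$ for which three functions are $C$-Lipschitz with values in $[1/C,C]$: the design density $p$, the derivative $\mu'$ of the regression function, and the conditional variance $v$.

For a continuous path $y$ with $y(t)/|t|\to\infty$, let $\mathcal D(y)$ be the left derivative at zero of its greatest convex minorant.

**Proposition 3.1.** *Let $P_1,P_2\in\mathcal M$ vary with $n$. Suppose that $n^{1/3}\{\theta(P_1)-\theta(P_2)\}\to\delta\in\mathbb R$, and that the values of $p,\mu',v$ at $x$ under $P_k$ converge to $p_k,\mu_k',v_k$. Put $s_k^2=p_kv_k$ and $\beta_k=p_k\mu_k'/2$. Let $\bar p,\bar s^2,\bar\beta$ be the averages of $p_k,s_k^2,\beta_k$ with weights $\lambda_k$.*

*(a) Assumption 2.1 holds. With independent two-sided standard Brownian motions $W_0,W_1,W_2$, we have $G=\sqrt{\lambda_1}s_1W_1+\sqrt{\lambda_2}s_2W_2$, $B=\bar sW_0$, and*
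$$T=p_1^{-1}\mathcal D\big(s_1\lambda_1^{-1/2}W_1+\beta_1t^2\big)-p_2^{-1}\mathcal D\big(s_2\lambda_2^{-1/2}W_2+\beta_2t^2\big),$$
$$\bar p\,T^\circ=\mathcal D\big(G+\sqrt{\lambda_2/\lambda_1}\,B+\bar\beta t^2\big)-\mathcal D\big(G-\sqrt{\lambda_1/\lambda_2}\,B+\bar\beta t^2\big).$$

*(b) The distribution function $H$ of $R(T)$ is continuous, and*
$$\mathbb E\phi_n^*\to\mathbb P\{H(R(T+\delta))\notin[\alpha/2,1-\alpha/2]\}.$$
*This limit equals $\alpha$ at $\delta=0$ and tends to one as $|\delta|\to\infty$.*

*Consequently, $\mathbb E\phi_n^*\to\alpha$ uniformly over all null pairs in $\mathcal M$.*

The established alternative is prepivoting. Let $\mathsf C_1,\mathsf C_2$ be independent copies of $\mathcal D(W_0+t^2)$. Brownian scaling gives
$$\mathcal D(aW_0+\beta t^2)\overset d=(a^2\beta)^{1/3}\mathsf C_1. \tag{3.1}$$
Hence $T\overset d=\xi_1\mathsf C_1-\xi_2\mathsf C_2$, where $\xi_k=\{v_k\mu_k'/(2\lambda_kp_k)\}^{1/3}$. An asymptotically valid $p$-value is
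$$J_n=J(|T_n|;\hat\xi_1,\hat\xi_2),\qquad J(c;\xi_1,\xi_2)=\mathbb P(|\xi_1\mathsf C_1-\xi_2\mathsf C_2|>c).$$
Here $\hat\xi_k$ is any estimator, computed from sample $k$, that is consistent under iid sampling from each distribution in $\mathcal M$. The prepivoted permutation test rejects when $U[J_n]<\alpha$.

**Proposition 3.2.** *Let $n_1=n_2$ and $\alpha_0\in(0,1)$. If $C$ is large enough, there are a level $\alpha\in(0,\alpha_0)$ and fixed $P_1,P_2\in\mathcal M$, with the same conditional distribution of $Y$ given $X$, such that*
$$\liminf_n\mathbb P(U[J_n]<\alpha)>\alpha .$$

Thus permuting a valid $p$-value can destroy its validity. This happens at arbitrarily small levels, in balanced samples, and when only the design densities differ.

**Remark 3.1.** The equivalence with the large-sample test in Corollary 2.2 cannot be extended to this problem by any permutation test. Take $n_1=n_2$ and $P_1=P_2$, with $X$ uniform and $Y-X$ independent standard normal. Suppose $\phi[S]-\mathbb I\{|T_n|>c\}\overset p\to0$ for some statistic $S$ and some $c>0$. Averaging over permutations gives $\mathbb P(|T_n(Z^\pi)|>c\mid Z)\overset p\to\alpha$. But the limit is $\mathbb P(|T^\circ|>c\mid G)$, which is nonconstant by Step 2 of Section B.2.

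### 3.2 Endpoints of the Support

Let the observations be real, with fixed continuous distribution functions $F_1,F_2$. Let $\theta(P_k)>-\infty$ be the lower endpoint of the support and $\hat\theta_k$ the sample minimum. Take $L=\infty$, so that no rate has to be specified.

**Proposition 3.3.** *If $\theta(P_1)=\theta(P_2)$ and $F_1(y)/F_2(y)\to\rho\in(0,\infty)$ as $y$ decreases to the common endpoint, then $\Delta_n\to0$ and $\mathbb E\phi_n^*\to\alpha$. If $\theta(P_1)\ne\theta(P_2)$, then $\mathbb E\phi_n^*\to1$.*

Only the ratio of the two tails is restricted. The distributions need not belong to any extreme-value domain of attraction, so the estimators need not have a nondegenerate limit at any rate. The proof also shows that the limiting size of the uncorrected test tends to one as $\rho\to0$ or $\rho\to\infty$.

## 4 Confidence Sets

As in BC, the test can be inverted. Suppose known transformations $\Psi_\delta$ of the observations satisfy $\theta(\Psi_\delta P)=\theta(P)-\delta$. In both applications, $\Psi_\delta$ subtracts $\delta$ from the outcome. Let $\mathcal C_n$ be the set of $\delta$ for which $\phi_n^*=0$ after $\Psi_\delta$ is applied to sample 1.

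At the true difference $\delta$, the coverage of $\mathcal C_n$ is one minus the rejection probability at the null pair $(\Psi_\delta P_1,P_2)$. It is therefore exactly $1-\alpha$ if $\Psi_\delta P_1=P_2$, and otherwise its error obeys Theorem 2.3(c). In Section 3.1, coverage converges to $1-\alpha$ uniformly over $P_1,P_2\in\mathcal M$, because the shifted pairs lie in a class of the same form with a larger constant.

## 5 Conclusion

Among estimators with a Gaussian representation, asymptotic linearity is what makes the permutation distribution nonrandom in large samples. It is not needed for a test that is exact under equal distributions and asymptotically valid under equal parameters. Recalibration on blocks provides such a test and reduces to studentization in the linear case. It costs a nested permutation loop and the choice of $q$ and $L$. We have not studied how best to choose these constants, and we report no simulations.

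## References

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* 83.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49.

Bertanha, M. and Chung, E. (2023). Permutation tests at nonparametric rates. *J. Amer. Statist. Assoc.* 118. arXiv:2102.13638.

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.

Brunk, H. D. (1970). Estimation of isotonic regression. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press.

Cavaliere, G. and Georgiev, I. (2020). Inference under random limit bootstrap measures. *Econometrica* 88.

Cavaliere, G., Gonçalves, S., Nielsen, M. Ø. and Zanelli, E. (2024). Bootstrap inference in the presence of bias. *J. Amer. Statist. Assoc.* 119.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41.

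Chung, E. and Romano, J. P. (2016). Multivariate and multiple permutation tests. *J. Econometrics* 193.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41.

Fogarty, C. B. (2021). Prepivoted permutation tests. arXiv:2102.04423.

Groeneboom, P. (1985). Estimating a monotone density. In *Proc. Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer*, Vol. II.

Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable p-values. arXiv:2301.02739.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36.

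Janssen, A. and Pauls, T. (2003). How do bootstrap and permutation tests work? *Ann. Statist.* 31.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Kim, Y. and Kim, I. (2026). When do generalized permutation tests achieve optimal power? A dispersion characterization. arXiv:2606.00578.

Laha, R. G. (1956). On some properties of the normal and gamma distributions. *Proc. Amer. Math. Soc.* 7.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

Ritzwoller, D. M., Romano, J. P. and Shaikh, A. M. (2024). Randomization inference: theory and applications. arXiv:2406.09521.

Romano, J. P. (1990). On the behavior of randomization tests without a group invariance assumption. *J. Amer. Statist. Assoc.* 85.

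Sen, B., Banerjee, M. and Woodroofe, M. (2010). Inconsistency of bootstrap: the Grenander estimator. *Ann. Statist.* 38.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

---

# Supplement

Section A proves the results of Section 2, and Section B those of Section 3. Section C states the published facts (F1)–(F6) that we use and proves three auxiliary lemmas.

## A Proofs of Theorems and Corollaries

### A.1 Proof of Lemma 2.1 – Uniformity of the Rank

Since the permutations form a group, $z$ and $z^\pi$ give the same $\hat R_S$, and this is the distribution function of $S(z^\pi,\zeta)$. The rank is the randomized probability integral transform of that variable, so it is uniform. If $P_1=P_2$, then $Z$ and $Z^\pi$ have the same law. ∎

### A.2 Proof of Theorem 2.1 – Random Limit

*Step 1: the observed scores.* Since $P_k\le(n/n_k)\bar P_n$, each coordinate of $\bar\psi_n$ has bounded second moments and satisfies the Lindeberg condition under $P_k$. Also $\mathbb EG_n=\sqrt n\,\mathbb E_{\bar P_n}\bar\psi_n=0$. Part 3 of Assumption 2.1 and the Lindeberg theorem give $(A_{1,n},A_{2,n},G_n)\overset d\to(A_1,A_2,G)$.

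*Step 2: the permuted scores.* Let $W^\pi_{k,n}$ be $n_k^{-1/2}$ times the sum of $\bar\psi_n$ over the $k$-th permuted sample. Put $B_n^\pi=\sqrt{n_2/n}\,W^\pi_{1,n}-\sqrt{n_1/n}\,W^\pi_{2,n}$. The total sum does not depend on $\pi$, so
$$W^\pi_{1,n}=\sqrt{n_1/n}\,G_n+\sqrt{n_2/n}\,B^\pi_n,\qquad W^\pi_{2,n}=\sqrt{n_2/n}\,G_n-\sqrt{n_1/n}\,B_n^\pi. \tag{A.1}$$

Fix a finitely supported vector $u$ and let $a_i=u\cdot\bar\psi_n(Z_i)$. Step 1 gives $\bar a\overset p\to0$. The Lindeberg condition gives $\max_ia_i^2/n\overset p\to0$. The average of $a_i^2\mathbb I\{|a_i|\le\varepsilon\sqrt n\}$ has mean tending to $u'\Sigma u$ and variance $O(\varepsilon^2)$. Therefore $n^{-1}\sum_ia_i^2\overset p\to u'\Sigma u$. By (F2), applied along almost surely convergent subsequences,
$$\mathbb E[\exp(iu\cdot B^\pi_n)\mid Z]\overset p\to\exp(-u'\Sigma u/2).$$

For independent permutations $\pi_1,\dots,\pi_N$, the conditional characteristic functions multiply. Hence
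$$(A_{1,n},A_{2,n},G_n,B_n^{\pi_1},\dots,B_n^{\pi_N})\overset d\to(A_1,A_2,G,B_1,\dots,B_N), \tag{A.2}$$
where the $B_j$ are iid $N(0,\Sigma)$ and independent of $(A_1,A_2,G)$.

*Step 3: the estimators.* Suppose $F_n$ has the representation $(\psi_n,g)$. By Lusin's theorem, for each $\varepsilon>0$ there is a bounded continuous $g^\varepsilon$ with $\mathbb P\{|g(W)-g^\varepsilon(W)|\ge\varepsilon\}\le\varepsilon$. The portmanteau theorem then gives
$$\limsup_n\mathbb P\{|F_n-g^\varepsilon(W_n)|\ge\varepsilon\}\le\varepsilon .$$

This applies directly to the two observed estimators, with $g=f_k$. By Lemma C.1, it applies to each permuted estimator, with $g=g_k$ and right side $C_0\varepsilon$. The domination in Lemma C.1 passes to weak limits, so the limit law of $W^\pi_{k,n}$ is at most $C_0N(0,\Sigma)$. Under that law, $|g_k-g_k^\varepsilon|\ge\varepsilon$ also has probability at most $C_0\varepsilon$.

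Apply the continuous mapping theorem to (A.1)–(A.2) with $f_k^\varepsilon,g_k^\varepsilon$, and let $\varepsilon\to0$ using (F3). The centering $\bar\theta_n$ cancels from each permuted difference. We obtain
$$\big(T_n-r_n\{\theta(P_1)-\theta(P_2)\},\,T_n(Z^{\pi_1}),\dots,T_n(Z^{\pi_N})\big)\overset d\to(T,T_1^\circ,\dots,T_N^\circ). \tag{A.3}$$
Given $(T,R)$, the $T^\circ_j$ are iid with distribution function $R$. Lemma C.2 completes the proof. ∎

### A.3 Proof of Theorem 2.2 – Necessity of Linearity

*Step 1: reduction to standard Gaussian sequences.* Write $\omega_k=n_k/n$ and $v_n=\sqrt{\omega_1\omega_2}\,(\mathbb E_{P_1}\bar\psi_n-\mathbb E_{P_2}\bar\psi_n)$. Then
$$\operatorname{Var}G_n=\operatorname{Var}_{\bar P_n}\bar\psi_n-v_nv_n'.$$
So $\operatorname{Var}G=\Sigma-vv'$, where $v$ is a coordinatewise subsequential limit of $v_n$. In particular, every finite linear combination that vanishes a.s. for $W$ also vanishes a.s. for $G$. By Gram–Schmidt, we may assume $\Sigma=I$, on a finite or countable index set.

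Let $\varrho_k$ be densities of $P_k$ with respect to a common measure, and let $\bar\varrho=\omega_1\varrho_1+\omega_2\varrho_2$. Since $\omega_1\omega_2(\varrho_1-\varrho_2)^2+\varrho_1\varrho_2=\bar\varrho\,(\omega_2\varrho_1+\omega_1\varrho_2)$,
$$\omega_1\omega_2\int\frac{(\varrho_1-\varrho_2)^2}{\bar\varrho}=1-\int\frac{\varrho_1\varrho_2}{\bar\varrho}\le1-\int\min(\varrho_1,\varrho_2)=\mathrm{TV}(P_1,P_2).$$
By Cauchy–Schwarz, $(u\cdot v)^2\le|u|^2\limsup_n\mathrm{TV}(P_1,P_2)$ for finitely supported $u$. Hence $|v|<1$.

The law $N(0,I-vv')$ differs from $N(0,I)$ only in its variance along one direction, and that variance is positive. The two laws therefore have the same null sets. Since $R$ is a fixed measurable function of $G$, we may take $G\sim N(0,I)$ when deciding whether $R$ is constant and computing its value.

Now $W_1=\sqrt{\lambda_1}G+\sqrt{\lambda_2}B$ and $W_2=\sqrt{\lambda_2}G-\sqrt{\lambda_1}B$ are independent standard Gaussian sequences. The limit $R$ is nonrandom exactly when
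$$T^\circ=g_1(W_1)-g_2(W_2)\quad\text{is independent of}\quad G=\sqrt{\lambda_1}W_1+\sqrt{\lambda_2}W_2. \tag{A.4}$$
Under (2.1), $T^\circ=c_1-c_2+\ell(B)/\sqrt{\lambda_1\lambda_2}$. This proves sufficiency and the last claim of the theorem.

*Step 2: a factorization.* Assume (A.4). Choose $t_0>0$ such that $\chi(t)=\mathbb Ee^{itT^\circ}\ne0$ on $[0,t_0]$, and fix $t$ in this interval. Put $E_1=e^{itg_1(W_1)}$ and $E_2=e^{-itg_2(W_2)}$. For $u\in\mathbb C^d$, acting on the first $d$ coordinates, define the entire functions
$$\varphi_k(u)=\mathbb E\big[E_k\exp\big(\sqrt{\lambda_k}\,u\cdot W_k-\lambda_k\,u\cdot u/2\big)\big],$$
where the dot product is bilinear. Independence of $W_1$ and $W_2$, followed by (A.4), gives
$$\varphi_1(u)\varphi_2(u)=\mathbb E\big[e^{itT^\circ}e^{u\cdot G-u\cdot u/2}\big]=\chi(t).$$
For real $x,y$ we have $|\varphi_k(x+iy)|\le e^{\lambda_k|y|^2/2}$. Consequently
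$$|\chi(t)|\,e^{-\lambda_2|y|^2/2}\le|\varphi_1(x+iy)|\le e^{\lambda_1|y|^2/2}. \tag{A.5}$$

Thus $\varphi_1$ has an entire logarithm whose real part grows at most quadratically. Apply the Borel–Carathéodory inequality on each complex line through the origin. It shows that $\log\varphi_1(u)=\log\varphi_1(0)+w\cdot u+u'Qu$, for a complex vector $w$ and a symmetric complex matrix $Q$.

By (A.5), the real part of this polynomial is bounded in $x$ for every fixed $y$. Its terms involving $x$ are
$$x'(\operatorname{Re}Q)x+x\cdot\{\operatorname{Re}w-2(\operatorname{Im}Q)y\}.$$
So $Q=0$ and $\operatorname{Re}w=0$. That is, $\varphi_1(u)=\varphi_1(0)\exp(i\sqrt{\lambda_1}\,a\cdot u)$ for some $a\in\mathbb R^d$.

*Step 3: inversion.* The variable $\varphi_1(0)\exp(|a|^2/2+ia\cdot W_1)$ has the same transform $\varphi_1$ as $E_1$. By uniqueness of Fourier transforms,
$$\mathbb E[E_1\mid W_{1,1},\dots,W_{1,d}]=\varphi_1(0)\exp(|a|^2/2+ia\cdot W_1).$$
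The vectors $a$ are consistent as $d$ grows. The left side has modulus at most one, and $\varphi_1(0)\neq0$ does not depend on $d$. So $|a|$ stays bounded. Martingale convergence yields a square-summable $a(t)$ and a constant $c(t)$ with
$$e^{itg_1(W_1)}=c(t)\,e^{ia(t)\cdot W_1}\quad\text{a.s.}$$

The vector $a(t)$ is unique, since $e^{ia\cdot W_1}$ is nonconstant for $a\ne0$. Taking $j$-th powers at $t=t_0/j$ shows that $a(t_0/j)=a(t_0)/j$. Put $a_1=a(t_0)/t_0$ and $X=g_1(W_1)-a_1\cdot W_1$. Then $e^{it_0X/j}$ is a.s. constant for every $j$. If $X'$ is an independent copy of $X$, then $X-X'\in(2\pi j/t_0)\mathbb Z$ for all $j$, so $X=X'$ a.s. Hence $g_1(W_1)=c_1+a_1\cdot W_1$.

The same argument gives $g_2(W_2)=c_2+a_2\cdot W_2$. Finally, (A.4) forces $0=\operatorname{Cov}(T^\circ,G)=\sqrt{\lambda_1}a_1-\sqrt{\lambda_2}a_2$, which is (2.1). ∎

### A.4 Proof of Theorem 2.3 – Finite-Sample Bounds

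Let $d(X)$ be the Kolmogorov distance between the law of $X$ and the uniform law on $[0,1]$. The uniform distribution function is 1-Lipschitz, so
$$|d(X)-d(X')|\le\varepsilon+\mathbb P(|X-X'|>\varepsilon). \tag{A.6}$$

*(a)* Fix the data $z$ and compute everything from $z^\pi$. By Lemma 2.1, $U_n$ is uniform.

Let $\pi'$ permute the positions within each block, uniformly and independently across blocks, and independently of $\pi$. Then $(z^\pi)^{\pi'}$ has the same law as $z^\pi$. Given $\pi$, its blocks are independent uniform rearrangements of fixed vectors. By Lemma 2.1 again, $U_{b,1},\dots,U_{b,q}$ are iid uniform.

By (F1), $\sup_u|\hat H(u)-u|\le\varepsilon_q$ with probability at least $1-2/q$. On this event Step 4 of the construction is inactive, and $|\hat U_n-U_n|\le\varepsilon_q$. Because the bound is uniform in $u$, dependence between $U_n$ and the block ranks is irrelevant. Now (A.6) gives $d(\hat U_n)\le\eta_q$ under the permutation law, which is (a).

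*(b)* The function $\hat R_{T_n}$ jumps at $T_n$, because the identity is a permutation. Given the data, $U_n$ is therefore uniform on a nondegenerate interval. So $H_n$ is continuous, and likewise $H_b$.

We claim that $d(H_b(U_n))=\Delta_n$. For $u\in(0,1)$, let $t$ be the largest point with $H_b(t)=u$. Then $\mathbb P\{H_b(U_n)\le u\}-u=H_n(t)-H_b(t)$, which gives $d(H_b(U_n))\le\Delta_n$. For the reverse inequality, take any $t$, put $u=H_b(t)$, and note that
$$\mathbb P\{H_b(U_n)<u\}\le H_n(t)\le\mathbb P\{H_b(U_n)\le u\}.$$

Under $(P_1,P_2)$, the block ranks are iid with distribution function $H_b$. By (F1), $|\hat U_n-H_b(U_n)|\le\varepsilon_q$ outside an event of probability at most $2/q+\mathbb P(|T_n|>L)$. Apply (A.6).

*(c)* Exactness is Lemma 2.1. The rank $U[S^*_n]$ lies between $\hat R_{S_n^*}(S_n^*-)$ and $\hat R_{S_n^*}(S^*_n)$. Part (a) therefore gives
$$|U[S_n^*]-\hat U_n|\le\eta_q. \tag{A.7}$$
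By (b) and (A.6), $d(U[S_n^*])\le\Delta_n+2\eta_q+\mathbb P(|T_n|>L)$. Each of the two tails contributes at most this amount to the size error. ∎

### A.5 Proofs of Corollaries 2.1 and 2.2 – Size and Power

Under the null, Theorem 2.1 and Lemma C.2 give $U_n\overset d\to R(T)$. Since $b\to\infty$ and $b_1/b\to\lambda_1$, also $U_{b,1}\overset d\to R(T)$. By Pólya's theorem, $H_n$ and $H_b$ converge uniformly to $H$, so $\Delta_n\to0$. Since $T_n$ is tight, $\mathbb P(|T_n|>L)\to0$. By (F1), $\hat U_n=H(U_n)+o_p(1)$, and $H(U_n)$ is asymptotically uniform. The null claims of Corollary 2.1 follow from this and Theorem 2.3.

Now suppose $\theta(P_1)>\theta(P_2)$; the other case is symmetric. Then $T_n/r_n$ has a positive probability limit, so $\mathbb P(T_n>L)\to1$. Also $T_b\to\infty$ in probability while $\hat R_{T_b}\overset d\to R$. Hence $U_{b,1}\overset p\to1$ and $\hat H(1/2)\overset p\to0$. With probability tending to one, Step 4 sets $\hat U_n=1$, and the test rejects by (A.7).

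In Example 2.1, $R=\Phi(\cdot/\tau)$ and $H(u)=\Phi\{\tau\Phi^{-1}(u)/\sigma\}$ are continuous, so Assumption 2.2 holds. Under the null, $U_n=\Phi(T_n/\tau)+o_p(1)$, and therefore $S_n^*=T_n/\sigma+o_p(1)$. The statement about $\phi_n^*$ follows from (A.7), because $T_n/\sigma$ has a continuous limit law. Contiguity preserves convergence in probability to zero. ∎

## B Proofs of Applications

### B.1 Proof of Proposition 3.1 – Monotone Controlled Means

The marginal limit of the estimator is due to Brunk (1970). We use the switching argument of Groeneboom (1985). We must check joint convergence with the scores, and allow for mixtures, whose regression functions need not be monotone.

*Step 1: the local process.* Let $P=\omega_1P_1+\omega_2P_2$ stand for $P_1$, $P_2$ or $\bar P_n$. Take $m$ iid observations from $P$, with $m/n\to\lambda>0$. Write $p_k(\cdot)$ and $\mu_k(\cdot)$ for the design density and regression function of $P_k$. Let $p,s^2,\beta$ be the limits of the $\omega$-weighted averages of $p_k,s_k^2,\beta_k$. Put $r=n^{1/3}$ and
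$$\theta=\frac{\sum_k\omega_kp_k(x)\mu_k(x)}{\sum_k\omega_kp_k(x)},\qquad I_t(X)=\mathbb I\{X\le x+t/r\}-\mathbb I\{X\le x\}.$$
Then $\mu_k(x)-\theta=O(1/r)$. As scores, take $r^{1/2}(Y-\theta)I_t(X)$ for $t\in\mathbb Q$, centered under $P$. For fixed $a\in\mathbb R$, define
$$\mathbb M_n(t)=\frac{r^2}{m}\sum_{i=1}^m(Y_i-\theta-a/r)I_t(X_i).$$

This process is constant beyond either end of the range where $x+t/r\in[0,1]$. Within that range,
$$\mathbb E\mathbb M_n(t)=r^2\sum_k\omega_k\int_x^{x+t/r}\{\mu_k(y)-\theta-a/r\}\,p_k(y)\,dy .$$
The terms $\omega_kp_k(x)\{\mu_k(x)-\theta\}$ sum to zero. A Taylor expansion therefore gives $\mathbb E\mathbb M_n(t)\to\beta t^2-pat$, uniformly on compact sets. Since $\mu_k'$ and $p_k(\cdot)$ are at least $1/C$, there is a constant $C'$ such that, throughout the range,
$$\mathbb E\mathbb M_n(t)\ge t^2/(2C^2)-C'|t|. \tag{B.1}$$

The centered process is $(n/m)^{1/2}$ times the empirical process indexed by $e_{n,t}=r^{1/2}(Y-\theta-a/r)I_t(X)$. For $|t|\le K$, these functions form a VC class of bounded index. Its envelope $r^{1/2}|Y-\theta-a/r|\,\mathbb I\{|X-x|\le K/r\}$ has second moment $O(K)$ and third moment $O(Kr^{1/2})=o(\sqrt n)$. Moreover, $\mathbb E(e_{n,t}-e_{n,t'})^2=O(|t-t'|)$, and the covariances converge to those of a two-sided Brownian motion $W$ with variance $s^2|t|$. The term involving $a/r$ contributes vanishing variance.

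So the scores form a score array. By (F4), jointly with their normalized sums $W_n$,
$$\mathbb M_n(t)\overset d\to y(t)-pat,\qquad y(t)=\lambda^{-1/2}W(t)+\beta t^2,$$
uniformly on compact sets.

*Step 2: localization.* Apply (B.1), the maximal inequality in (F4) and Markov's inequality on each shell $2^jK\le|t|\le2^{j+1}K$. For large $K$,
$$\limsup_n\mathbb P\Big\{\inf_{|t|\ge K}\mathbb M_n(t)\le0\Big\}\le\text{const}\cdot\sum_{j\ge0}\frac{(2^jK)^{1/2}}{(2^jK)^2}=O(K^{-3/2}).$$
Since $\mathbb M_n(0)=0$, it follows that $\Gamma_n=\inf_{t\ge0}\mathbb M_n-\inf_{t\le0}\mathbb M_n$ converges, jointly with $W_n$, to the same functional $\Gamma$ of $y(t)-pat$. Both limiting infima are a.s. negative and attained. So $\Gamma=0$ would give two distinct minimizers, and (F5) shows that $\mathbb P(\Gamma=0)=0$.

*Step 3: switching.* Order the observations by $X$, and let $N$ of them lie at or below $x$. Then $N<m$ with probability tending to one. Let $S_j$ be the sum of $Y-\theta-a/r$ over the first $j$ observations. The max–min formula for isotonic regression reads
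$$\hat\theta-\theta-a/r=\max_{0\le i\le N}\ \min_{N<j\le m}\frac{S_j-S_i}{j-i}.$$
The variable $\Gamma_n$ has the sign of $\min_{j\ge N}S_j-\min_{i\le N}S_i$. So $\Gamma_n>0$ implies $r(\hat\theta-\theta)>a$, and $\Gamma_n<0$ implies $r(\hat\theta-\theta)<a$. Likewise, $\Gamma>0$ implies $\mathcal D(y)>pa$, and $\Gamma<0$ implies $\mathcal D(y)<pa$.

Hence, for every $a$ and every continuity set $A$ of the law of $W$,
$$\mathbb P\{r(\hat\theta-\theta)\le a,\ W_n\in A\}\to\mathbb P\{\mathcal D(y)/p\le a,\ W\in A\}.$$
This is a Gaussian representation with $g(W)=\mathcal D(\lambda^{-1/2}W+\beta t^2)/p$.

Under $P_k$, the scores built from $P_k$ and from $\bar P_n$ differ by a variable of variance $O(r^{-2})$. This gives part 3 of Assumption 2.1 and $G=\sqrt{\lambda_1}A_1+\sqrt{\lambda_2}A_2$, where $A_k=s_kW_k$. Part (a) follows.

*Step 4: size and power.* The process $B'=(\sqrt{\lambda_2}s_2W_1-\sqrt{\lambda_1}s_1W_2)/\bar s$ is a standard Brownian motion independent of $G$. Each $W_k$ is a linear combination of $G$ and $B'$. The coefficient of $B'$ is positive for $k=1$ and negative for $k=2$. Given $G$, both $T$ and $T^\circ$ therefore have the form in Lemma C.3(ii), and their conditional laws are equivalent to Lebesgue measure. So $R$ is continuous and strictly increasing, and $R(T)$ has no atoms.

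By Theorem 2.1 and Lemma C.2, $U_n\overset d\to R(T+\delta)$. Part (a) also applies to the blocks, with the same $(T,R)$ and with $b^{1/3}\{\theta(P_1)-\theta(P_2)\}\to0$. Hence $H_b\to H$ uniformly. Since $T_n$ is tight, (F1) and (A.7) give
$$U[S_n^*]\overset d\to H(R(T+\delta)).$$
The laws of $(G,T+\delta)$ and $(G,T)$ are equivalent, and $H(R(T))$ is uniform, so this limit has no atoms. It tends a.s. to $1$ as $\delta\to\infty$ and to $0$ as $\delta\to-\infty$. This proves (b).

Finally, every sequence of null pairs in $\mathcal M$ has a subsequence along which the values of $p,\mu',v$ at $x$ converge. This gives uniformity. ∎

### B.2 Proof of Proposition 3.2 – Failure of Prepivoting

*Step 1: the limit of the rank.* In both populations, let $Y-X$ be standard normal and independent of $X$. For $\epsilon\in(0,1/2)$, choose a Lipschitz density $p_1(\cdot)$ on $[0,1]$ with values in $(0,2)$ and $p_1(x)=2\epsilon$. Set $p_2(\cdot)=2-p_1(\cdot)$. The pooled design is uniform for every $\epsilon$, and
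$$G=\sqrt\epsilon\,W_1+\sqrt{1-\epsilon}\,W_2,\qquad T^\circ=\mathcal D(G+B+t^2/2)-\mathcal D(G-B+t^2/2).$$
Here $G$ and $B$ are independent standard Brownian motions, so $G+B$ and $G-B$ are independent. By (3.1), $T^\circ\overset d=\mathsf C_1-\mathsf C_2$.

On the observed data, $\hat\xi_1\overset p\to\xi_1=(2\epsilon)^{-1/3}$ and $\hat\xi_2\overset p\to\xi_2=(2-2\epsilon)^{-1/3}$. On permuted data, both tend to one by Lemma C.1. By Lemma C.3(ii), $J$ is jointly continuous when $\xi_1>0$, and strictly decreasing in $c\ge0$. From (A.3) and Lemma C.2,
$$U[J_n]\overset d\to Q_G(J_\epsilon),\qquad J_\epsilon=J(|T|;\xi_1,\xi_2),$$
where $Q_G$ is the conditional distribution function of $J(|T^\circ|;1,1)$ given $G$. It is a.s. continuous and satisfies $\mathbb EQ_G(u)=u$. The map $G\mapsto Q_G$ does not depend on $\epsilon$.

*Step 2: every tail probability is random.* Suppose $\mathbb P(|T^\circ|>c\mid G)$ were a.s. constant for some $c>0$. By (F6), it would equal the same constant after $G$ is replaced by $G+\frac72\min(t^2,M^2)$. Take expectations and let $M\to\infty$. By Lemma C.3(i), the shifted statistic eventually equals
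$$\mathcal D(G+B+4t^2)-\mathcal D(G-B+4t^2),$$
which has the law of $2T^\circ$ by (3.1). So $\mathbb P(2|T^\circ|>c)=\mathbb P(|T^\circ|>c)$. This is impossible, since $T^\circ$ has full support. In particular, $Q_G(\alpha_0)$ is nonconstant.

*Step 3: decoupling.* Let $\epsilon\to0$. Write $T=\xi_1\mathsf C_1-\xi_2\mathsf C_2$, where $\mathsf C_k$ is a function of $W_k$ whose law does not depend on $\epsilon$. Put $J'_\epsilon=J(|\mathsf C_1|;1,0)$. This variable is uniform and independent of $W_2$. Since $\xi_2/\xi_1\to0$, we have $J_\epsilon-J'_\epsilon\overset p\to0$.

Next, $G\to W_2$ locally uniformly, and both have Wiener law. By Lusin's theorem, the map $y\mapsto Q_y\in C[0,1]$ is uniformly continuous on compact sets of Wiener measure arbitrarily close to one. So $\sup_u|Q_G(u)-Q_{W_2}(u)|\overset p\to0$. Therefore
$$\mathbb E\{\alpha_0-Q_G(J_\epsilon)\}_+\to\int_0^1\mathbb E\{\alpha_0-Q_{W_2}(u)\}_+\,du>\int_0^1(\alpha_0-u)_+\,du=\frac{\alpha_0^2}2 .$$
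The inequality between the integrands is Jensen's. It is strict at $u=\alpha_0$ by Step 2, and hence on a neighborhood of $\alpha_0$ by continuity.

The left side equals $\int_0^{\alpha_0}\mathbb P\{Q_G(J_\epsilon)<\alpha\}\,d\alpha$. So for small $\epsilon$, there is $\alpha\in(0,\alpha_0)$ with $\mathbb P\{Q_G(J_\epsilon)<\alpha\}>\alpha$. Fix this $\epsilon$, take $C$ large enough that $P_1,P_2\in\mathcal M$, and apply the portmanteau theorem. ∎

### B.3 Proof of Proposition 3.3 – Endpoints of the Support

Assume the null, and transform the observations by $y\mapsto n\{F_1(y)+F_2(y)\}$, which a.s. preserves their order. An observation from $P_1$ then falls in $[0,s]$ with probability $\{\rho/(1+\rho)+o(1)\}s/n$. For $P_2$, the probability is $\{1/(1+\rho)+o(1)\}s/n$. The transformed samples therefore converge to independent homogeneous Poisson processes. It follows that the labels of any fixed number of smallest observations converge to iid labels, each equal to 1 with probability
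$$w=\frac{\lambda_1\rho}{\lambda_1\rho+\lambda_2}.$$

Suppose the $j\ge1$ smallest observations come from sample 1 and the next comes from sample 2. This event has limiting probability $w^j(1-w)$. On it, $T_n(Z^\pi)\le T_n$ exactly when $\pi$ assigns the $j$ smallest observations to sample 1. The inequality is strict exactly when $\pi$ assigns the $j+1$ smallest there. So $U_n$ is uniform on $[a_{j+1},a_j]$, where
$$a_j=\prod_{i=0}^{j-1}\frac{n_1-i}{n-i}\to\lambda_1^j .$$

The case of an initial run from sample 2 is symmetric, and the limiting probabilities of all these events sum to one. Thus $H_n$ converges to the continuous distribution function that interpolates linearly between the points
$$(\lambda_1^j,\ w^j)\quad\text{and}\quad(1-\lambda_2^j,\ 1-(1-w)^j),\qquad j\ge1 .$$
The same holds for $H_b$. So $\Delta_n\to0$, and Theorem 2.3(c) gives $\mathbb E\phi^*_n\to\alpha$.

Now suppose $\theta(P_1)<\theta(P_2)$; the other case is symmetric. With probability tending to one, the initial run from sample 1 has length at least a fixed fraction of $n$. Then $U_n\le e^{-cn}$ for some $c>0$. In a block, the permutation distribution jumps at the observed value by at least $\binom b{b_1}^{-1}\ge2^{-b}$. So $H_b(e^{-cn})\le2^be^{-cn}$, which tends to zero because $b=o(n)$. Hence $\hat H(U_n)\overset p\to0$, and (A.7) gives $\mathbb E\phi_n^*\to1$. ∎

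## C Auxiliary Lemmas

We use the following published facts.

**(F1)** (Massart, 1990.) The empirical distribution function of $q$ iid variables differs from the true one by more than $\varepsilon$, in supremum norm, with probability at most $2e^{-2q\varepsilon^2}$.

**(F2)** (Hájek, 1960.) Let $a_1,\dots,a_n$ be a triangular array with $\max_i(a_i-\bar a)^2/n\to0$ and $n^{-1}\sum_i(a_i-\bar a)^2\to s^2$. Split it at random into groups of sizes $n_1,n_2$, with $n_1/n\to\lambda_1\in(0,1)$. Then $\sqrt{n_1n_2/n}$ times the difference of the group means converges in distribution to $N(0,s^2)$.

**(F3)** (Billingsley, 1999, Theorem 3.2.) In a separable metric space, suppose $X_n^N\overset d\to X^N$ for each $N$, and $X^N\overset d\to X$. If $\lim_N\limsup_n\mathbb P\{\operatorname{dist}(X_n^N,X_n)>\varepsilon\}=0$ for all $\varepsilon>0$, then $X_n\overset d\to X$.

**(F4)** (van der Vaart, 1998, Lemma 19.38 and Theorem 19.28.) Let $\{e_{n,t}:|t|\le K\}$ be suitably measurable VC classes of bounded index, with envelopes $\bar e_n$. The expected supremum norm of the empirical process is at most a constant times $(\mathbb E\bar e_n^2)^{1/2}$. Suppose also that $\mathbb E\bar e_n^2=O(1)$, that $\bar e_n$ satisfies the Lindeberg condition, that $\mathbb E(e_{n,t}-e_{n,t'})^2=O(|t-t'|)$, and that the covariances converge. Then the process converges weakly, in supremum norm, to a continuous Gaussian process. A sampling law that changes with $n$ is covered by writing each observation as a function of a uniform variable.

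**(F5)** (Kim and Pollard, 1990, Lemma 2.6.) A continuous Gaussian process on $\mathbb R$ whose increments between distinct points have positive variance a.s. attains its infimum at no more than one point.

**(F6)** (Cameron–Martin theorem.) Let $h$ be absolutely continuous, with $h(0)=0$ and $h'\in L^2(\mathbb R)$. A two-sided Brownian motion and its shift by $h$ have equivalent laws.

The first lemma is a bounded form of the contiguity argument of Chung and Romano (2013, Lemma 5.3).

**Lemma C.1.** *There is $C_0<\infty$ such that, for large $n$ and $k=1,2$, the law of the $k$-th permuted sample is at most $C_0\bar P_n^{\otimes n_k}$.*

*Proof.* The two laws agree conditionally on the number of observations drawn from $P_1$. That number is hypergeometric in the first case and binomial in the second. Let $\mathrm{Bin}_m$ be the binomial mass function with $m$ trials and success probability $n_1/n$. At the value $j$, the ratio of the two mass functions is $\mathrm{Bin}_{n-n_k}(n_1-j)/\mathrm{Bin}_n(n_1)$. By Stirling's formula, the numerator is $O(n^{-1/2})$ uniformly in $j$, and the denominator is at least a positive constant times $n^{-1/2}$. ∎

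**Lemma C.2.** *Let $X_n$ be a random variable and $R_n$ a random distribution function. Given $(X_n,R_n)$, let $X_{n,1},X_{n,2},\dots$ be iid from $R_n$. Define $X,R,X'_1,X'_2,\dots$ in the same way. If*
$$(X_n,X_{n,1},\dots,X_{n,N})\overset d\to(X,X'_1,\dots,X'_N)\quad\text{for every }N,$$
*then $(X_n,R_n)\overset d\to(X,R)$. If also $R$ is a.s. continuous, every variable lying between $R_n(X_n-)$ and $R_n(X_n)$ converges in distribution to $R(X)$.*

*Proof.* The empirical distribution function of $N$ points is a continuous function of those points in the Lévy metric. So $X_n$ and the empirical distribution function of $X_{n,1},\dots,X_{n,N}$ converge jointly. By (F1), applied conditionally, this empirical distribution function approximates $R_n$ as $N\to\infty$, uniformly in $n$. The same holds for $R$. Now apply (F3). For the last claim, the map $(t,F)\mapsto(F(t-),F(t))$ is continuous at every pair with $F$ continuous. ∎

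**Lemma C.3.** *(i) Let $y$ and $y_M$ be continuous paths with $y_M=y$ on $[-M,M]$. Suppose they all lie above a path $y_0$ with $y_0(t)/|t|\to\infty$. Then $\mathcal D(y_M)=\mathcal D(y)$ for all large $M$.*

*(ii) Let $y_1,y_2$ be continuous paths such that $y_k(t)/t^2$ has a positive limit as $|t|\to\infty$. Let $a_1,c_1,c_2>0$ and $a_2\ge0$, and let $W$ be a two-sided Brownian motion. Then the law of*
$$X(W)=a_1\mathcal D(y_1+c_1W)-a_2\mathcal D(y_2-c_2W)$$
*is equivalent to Lebesgue measure.*

*Proof.* (i) The slopes $a$ for which $y(t)-at$ has a negative minimizer form a half-line with upper endpoint $\mathcal D(y)$. Put $A=|\mathcal D(y)|+1$. For $|a|\le A$, all minimizers of $y(t)-at$ and of $y_M(t)-at$ lie in the bounded set $\{t:y_0(t)-A|t|\le y(0)\}$. Once $[-M,M]$ contains this set, the minimizers coincide for all such $a$. Hence the endpoints of the two half-lines coincide.

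(ii) Let $h_M(t)=\max\{-M,\min(t,M)\}$. Since $\mathcal D(y+\kappa t)=\mathcal D(y)+\kappa$, part (i) shows that a.s.
$$X(W+\kappa h_M)=X(W)+\kappa(a_1c_1+a_2c_2)\quad\text{for all large }M.$$
Let $\nu$ be the law of $X(W)$, and suppose $\nu(E)=0$ for a Borel set $E$. By (F6), $\mathbb P\{X(W+\kappa h_M)\in E\}=0$ for every $M$. So every translate of $E$ is $\nu$-null.

By Fubini's theorem, $\int\nu(E-s)\,ds$ is the Lebesgue measure of $E$, which is therefore zero. Conversely, if $E$ is Lebesgue-null, the same identity shows that some translate of $E$ is $\nu$-null. Then $E$ itself is $\nu$-null. ∎
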